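# How Many Transformations Does Invariant Bayesian Optimisation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a kernel over a known symmetry group reduces the number of observations that Bayesian optimisation (BO) needs, but each group element adds a term to every kernel evaluation. Brown, Cioba and Bogunovic proposed averaging over a subgroup when the full group is too large. We determine how far this proposal can be improved by any weighted sum of $n$ transformed Matérn-$\nu$ kernels on $\mathbb S^{d-1}$.

In fixed dimension, we find the exact leading constant of the maximum information gain of every such kernel. It is at least $1/n$ times that of the base kernel, with equality only for subgroups. A subgroup reduces the sample complexity by a factor $n^{1+(d-1)/(2\nu)}$, whereas random transformations give only $n^{(d-1)/(4\nu)}$. Rotations face a further obstruction: with nonnegative weights, the full benefit of invariance at resolution $1/\Lambda$ requires $\tilde\Omega(\Lambda^{18/5})$ terms, although $O(\Lambda^3)$ nodes suffice for quadrature. In high dimension the ranking reverses. For permutation invariance, $\Theta((B/\epsilon)^4)$ terms are necessary and sufficient for dimension-free sample complexity at accuracy $\epsilon$ and norm bound $B$. Random permutations attain this threshold, while subgroups need $\Omega(d)$ elements.

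## 1 Introduction

Bayesian optimisation is used when each evaluation of an objective requires a costly simulation or experiment. Such objectives often have symmetries: identical components can be exchanged, or a whole configuration rotated, without changing the outcome.

Brown, Cioba and Bogunovic [1] showed that averaging a Matérn kernel over a finite group $G$ improves the sample complexity bound by a factor $|G|^{1+(d-1)/(2\nu)}$. The difficulty is the size of the sum. In their fusion reactor application $|G|=12!$, so they average over a subgroup of order 24. They propose subgroups as a general way to trade observations against computation.

There are many other ways to spend 24 terms. One could use random elements, expander generators, quadrature nodes, or optimised weights of either sign. Recent results on sparse data augmentation suggest that a few random elements might do much better than a small subgroup. We ask for the best sample complexity that any $n$-term kernel can guarantee.

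### 1.1 Related work

**Invariant kernels.** Averaged kernels were studied in [2], and their benefit in regression was quantified in [3, 4]. Bietti, Venturi and Bruna [3] also give upper bounds for averages over sets that are not groups. Their bound corresponds to the inequality $\Phi(w)\le w(e)^\theta$ for the exact constant $\Phi$ defined below. For BO, [1] proves upper and lower bounds for full group averages, with different powers of $|G|$. Later work treats quotient manifolds [5] and replaces the average by a maximum [6].

**Sparse averaging.** Sampled transformations are used in [7, 8]. Tahmasebi, Weber and Jegelka [9] show that partial augmentation can retain the estimation rates of full augmentation, and [10] gives guarantees for gradient descent. Klintebäck, Ortner and Silberman [11] note that quadrature of degree $\Lambda$ on $SO(3)$ needs $\Omega(\Lambda^3)$ nodes, an order that is attained [12]. We know of no earlier lower bound for BO that covers all kernels with a given number of terms.

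**Bounds for Bayesian optimisation.** We use the analysis of maximum variance reduction in [13] and the change of measure in [14, 15]. Janz, Akhavan and Tsybakov [16] determine the Matérn information gain up to constant factors. Ma and Scarlett [17] obtain general regret lower bounds from regularised D-optimal designs, and Lemma 3 adapts their hard functions.

**Harmonic analysis.** The spectral measure that we use is due to Kesten [18]. Lubotzky, Phillips and Sarnak [19] identified it as the limiting spectrum of averages of rotations on spherical harmonics. Theorem 2(a) is a relative of the uncertainty principle for finite groups [20]. Theorem 4 uses the high-multiplicity idea of Sarnak and Xue [21]. Theorem 5 combines an Alon–Boppana-type argument with the spectral gap theorem of [22].

### 1.2 Contributions

- We give the exact asymptotic information gain of every finitely averaged Matérn kernel, and its sample complexity up to one logarithm (Theorem 1).
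- We show that subgroups are the unique optimal averages, and that random transformations lose a polynomial factor (Theorem 2). For nonnegative weights, the lower bound also holds when $n$ grows with the accuracy (Theorem 3).
- We show that semisimple groups need polynomially more terms than this trade-off predicts (Theorem 4).
- We find, up to constants, the number of terms needed for dimension-free permutation-invariant BO, and show that subgroups cannot attain it (Theorem 5).

## 2 Problem statement

Let $\mathcal X=\mathbb S^{d-1}$ with $d\ge3$. Let $k$ be the restriction to $\mathcal X$ of the Euclidean Matérn kernel with smoothness $\nu>0$, lengthscale $l$ and $k(x,x)=1$. Put
$$m=d-1,\qquad \beta=2\nu+m,\qquad \theta=m/\beta\in(0,1).$$
Let $G\le O(d)$ be a closed group with identity $e$. The invariant kernel is $k_G(x,y)=\int_G k(gx,y)\,dg$, where $dg$ is Haar probability measure.

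An **$n$-term average** is a function $w:G\to\mathbb R$ with at most $n$ nonzero values and $\sum_g w(g)=1$, such that
$$k_w(x,y)=\sum_g w(g)\,k(gx,y)$$
is symmetric and positive semidefinite. The uniform distribution on a finite subgroup is an example. Another is the **double sum** over $g_1,\dots,g_s\in G$,
$$\frac1{s^2}\sum_{i,j}k(g_ix,g_jy)=\frac1{s^2}\sum_{i,j}k(g_j^{-1}g_ix,y).$$

**Proposition 1 (Averaged kernels).** *Let $w$ be an $n$-term average. Then $k_w-k_G$ is positive semidefinite, $w(g^{-1})=w(g)$, and $w(e)\ge1/n$. There is a unique probability measure $\omega$ on $[0,\|w\|_1]$ whose moments are the convolution powers*
$$\int t^r\,d\omega(t)=w^{*r}(e),\qquad r=1,2,\dots$$

The proof is in Appendix A.1. Our results are expressed through
$$\Phi(w)=\int t^\theta\,d\omega(t).$$

A learner queries points $x_t$ and observes $f(x_t)$ with independent $N(0,\sigma^2)$ noise. It may randomise and stop adaptively. It is **valid for a kernel $K$** if it returns an $\epsilon$-optimal point with probability at least $1-\delta$ whenever the RKHS norm satisfies $\|f\|_K\le B$. This is the usual requirement on a method whose prior knowledge is $K$ and $B$. By Proposition 1, validity for $k_w$ implies validity for $k_G$.

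The **sample complexity** $T^*(K)$ is the infimum, over learners valid for $K$, of the worst-case expected number of queries on objectives with $\|f\|_{k_G}\le B$. Cost is therefore measured only on exactly invariant objectives.

We assume $\epsilon\le\min(B,\sigma)$ and $\delta\le1/16$, and write
$$T_0=\frac{\sigma^2}{\epsilon^2}\log\frac1\delta,\qquad T_1=\frac{\sigma^2}{\epsilon^2}\log\frac{B}{\epsilon\delta}.$$
Unless stated otherwise, positive constants $c,C$ depend only on $d,\nu,l$.

## 3 Sample complexity bounds for averaged kernels

### 3.1 Bayesian optimisation with an averaged kernel

For a regulariser $\lambda>0$, the maximum information gain is
$$\gamma_T(K)=\tfrac12\max_{x_1,\dots,x_T}\log\det\big(I+\lambda^{-1}[K(x_i,x_j)]_{i,j}\big).$$
Maximum variance reduction (MVR) [13] repeatedly queries a point of largest posterior variance. In our version it then returns the maximiser of the posterior mean over a finite net.

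**Theorem 1 (Exact gain of an averaged kernel).** *There is $c_*=c_*(d,\nu,l)>0$ such that, for every fixed $n$-term average $w$ and every $\lambda>0$,*
$$\gamma_T(k_w)\sim c_*\,\Phi(w)\,(T/\lambda)^\theta\qquad(T\to\infty).$$
*In particular, $\gamma_T(k_w)/\gamma_T(k)\to\Phi(w)$. Moreover, once $\epsilon/B$ is below a threshold depending on $w,d,\nu,l$,*
$$c\,\Phi(w)^{\frac{\beta}{2\nu}}\Big(\frac B\epsilon\Big)^{\frac m\nu}T_0\ \le\ T^*(k_w)\ \le\ C\,\Phi(w)^{\frac{\beta}{2\nu}}\Big(\frac B\epsilon\Big)^{\frac m\nu}T_1 .$$
*The upper bound is attained by MVR.*

*Proof.* See Appendix A.3.

No assumption is made on the spectra of the transformations, and they may generate an infinite group. The main difficulty is that a design can concentrate near their fixed points, where the kernel behaves differently. We show that this does not affect the leading constant.

### 3.2 Lower bounds on sample complexity

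Choosing the best kernel now amounts to minimising $\Phi$.

**Theorem 2 (Subgroups are the unique optimum).** *Let $w$ be an $n$-term average, with weights of either sign.*

*(a) $\Phi(w)\ge1/n$, with equality if and only if $w$ is uniform on a subgroup of order $n$.*

*(b) Let $S=\operatorname{supp}w\setminus\{e\}$. If $gh\notin S$ for all $g,h\in S$, then $\Phi(w)\ge\frac12n^{-\theta/2}$.*

*(c) Let $w$ be a double sum over distinct $g_1,\dots,g_s$ whose quotients $g_j^{-1}g_i$, $i\ne j$, are all distinct. Then $w$ has $s^2-s+1$ terms and $\frac12s^{-\theta}\le\Phi(w)\le s^{-\theta}$.*

*Proof.* See Appendix A.4.

Parts (b) and (c) cover the two natural Monte Carlo kernels: a weighted sum over random elements, their inverses and $e$, and a random double sum. Each excluded relation either contains some sampled element exactly once, or forces a Haar-distributed element to have order at most three. The hypotheses therefore hold almost surely in a nontrivial connected group, and with probability tending to one in the permutation group $S_d$ as $d\to\infty$.

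By Theorem 1, these kernels save at most a factor of order $n^{m/(4\nu)}$ in observations, against $n^{1+m/(2\nu)}$ for a subgroup, up to the logarithm. Tuning the weights in (b) does not help.

Theorem 1 fixes $w$ before $\epsilon$. The next bound allows the kernel to be tailored to the accuracy.

**Theorem 3 (Uniform lower bound).** *Let $M_n=n^{-\beta/(2\nu)}(B/\epsilon)^{m/\nu}$. If $M_n\ge C$, then every nonnegative $n$-term average satisfies*
$$T^*(k_w)\ge c\,M_nT_0 .$$
*The constants do not depend on $G$, $w$ or $n$.*

*Proof.* See Appendix A.5.

Taking $w$ uniform on a finite $G$ shows, in passing, that the power of $|G|$ in the upper bound of [1] is the correct one.

### 3.3 A stronger lower bound for rotations

For a group of dimension $p$, put $\Lambda=(B/\epsilon)^{2/(2\nu+p)}$. At $n=\Lambda^p$ we have $M_n=\Lambda^{m-p}$. In the following two examples, this is the rate of the fully invariant kernel.

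**Proposition 2 (Phases and quaternions).** *Let $N\ge2$ and $B/\epsilon\ge C$. Let $G$ be the unit complex numbers acting on $\mathbb C^N$ ($p=1$), or the unit quaternions acting on $\mathbb H^N$ ($p=3$), by scalar multiplication. Then*
$$c\Lambda^{m-p}T_0\le T^*(k_G)\le C\Lambda^{m-p}T_1.$$
*In the complex case, the cyclic subgroup $H$ of any order $n\le\Lambda$ satisfies $T^*(k_H)\le CM_nT_1$.*

*Proof.* See Appendix A.5.

For the circle, Theorem 3 is thus tight up to the logarithm all the way to full invariance. One might expect $\Lambda^3$ well-spread quaternions to do equally well, since that many suffice for quadrature. Positive semidefiniteness prevents this.

**Theorem 4 (Semisimple groups need more terms).** *Let $G$ be connected and semisimple of dimension $p>0$, and suppose that some point of $\mathcal X$ has trivial stabiliser. Put $p^*=2p^2/(2p-1)>p+\frac12$. Every nonnegative $n$-term average with $n\le c\Lambda^{p^*}$ satisfies*
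$$T^*(k_w)\ \ge\ c\,\Big(\frac{\Lambda^{p^*}}{n}\Big)^{\frac{2p-1}{3p-1}}\Lambda^{m-p}\,T_0 ,$$
*where $c$ may also depend on $G$.*

*Proof.* See Appendix A.6.

For the quaternions, and for $SO(3)$ acting on two or more points of $\mathbb R^3$, we have $p^*=18/5$. In the quaternion example, every nonnegative average with $O(\Lambda^3)$ terms loses a factor $\tilde\Omega(\Lambda^{3/8})$ in observations against $k_G$. Matching $k_G$ up to logarithms takes $\tilde\Omega(\Lambda^{18/5})$ terms.

### 3.4 Upper and lower bounds in high dimension

We now fix the accuracy and let the dimension grow.

**Theorem 5 (The threshold for permutations).** *Let $G=S_d$ permute the coordinates. There are $c,C>0$, depending only on $\nu,l$, such that the following hold for fixed $\epsilon,B,\sigma,\delta$ with $\epsilon\le cB$.*

*(a) There are double sums $w_d$ with at most $C(B/\epsilon)^4$ terms such that $\limsup_{d\to\infty}T^*(k_{w_d})<\infty$.*

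*(b) If $n\le c(B/\epsilon)^4$ and $d\ge32n^2$, then every $n$-term average, with weights of either sign, satisfies $T^*(k_w)\ge dT_0/(16n^2)$.*

*(c) Every subgroup $H$ with $|H|\le d/32$ satisfies $T^*(k_H)\ge dT_0/(16|H|)$.*

*Proof.* See Appendix A.7.

The kernels in (a) use random permutations. They remove the dependence on dimension with a bounded number of terms, which no choice of subgroups can do.

## 4 Examples

### 4.1 Block permutations

Let the subgroup of order 24 used in [1] act on $\mathbb S^{11}$, and take $\nu=5/2$, so that $\theta=11/16$. It has $\Phi=1/24$, and no 24-term kernel has a smaller constant. A double sum as in Theorem 2(c) can match it only if $s^{11/16}\ge12$. This requires $s\ge38$, and hence more than 1400 terms.

### 4.2 Extension: quasi-invariance

For finite $G$, consider the additive model $(1-\alpha)k_G+\alpha k$ of [1], with $0\le\alpha\le1$. Its spectral measure has mass $1/|G|$ at $1$ and the remaining mass at $\alpha$. Hence
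$$\Phi=\frac1{|G|}+\Big(1-\frac1{|G|}\Big)\alpha^\theta .$$
The asymptotic gain of exact invariance survives, up to a constant factor, precisely when $\alpha=O(|G|^{-1/\theta})$.

## 5 Limitations

Our lower bounds concern learners whose guarantees rest on an averaged kernel. They do not constrain methods that use the group in other ways, such as sorting inputs, restricting the domain, or evaluating $k_G$ in closed form. Theorems 3 and 4 assume nonnegative weights. We have not shown that the exponent $p^*$ is sharp. All results are for Matérn kernels on the sphere, and we do not locate the crossover between the fixed-dimension and high-dimension regimes.

## 6 Conclusion

At high accuracy in fixed dimension, no weighted average improves on a subgroup with the same number of terms. For rotations, nonnegative averages need polynomially more terms than quadrature does. At fixed accuracy in high dimension, subgroups can be improved upon without bound, and random permutations achieve the optimal order $(B/\epsilon)^4$.

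## A Proofs

### A.1 Proof of Proposition 1: averaged kernels

Let $\pi_0$ be the uniform probability measure on $\mathcal X$. The space $V_j\subset L^2(\pi_0)$ of spherical harmonics of degree $j$ has dimension $N_j\sim c_2j^{m-1}$. Its reproducing kernel is $Z_{j,x}(y)=N_jP_j(\langle x,y\rangle)$, where $P_j$ is the normalised Gegenbauer polynomial. We have $|P_j|\le1$ and $P_j(\pm1)=(\pm1)^j$. Since $d\ge3$, also $P_j(t)\to0$ for $|t|<1$.

Bernstein's inequality for trigonometric polynomials gives $1-P_j(\cos\vartheta)\le j\vartheta$. With $\bar\nu=\min(1,\nu)$, points at geodesic distance $\vartheta$ therefore satisfy
$$\|Z_{j,x}-Z_{j,y}\|^2\le2N_j\min(2,j\vartheta)\le4N_j(j\vartheta)^{\bar\nu}.\tag{1}$$

We also need two standard facts about $k$.

**Lemma 1.** *We have $k(x,y)=\kappa(\langle x,y\rangle)$ with $\kappa(t)=\sum_{i\ge0}a_it^i$, where the $a_i$ are positive, sum to one and do not depend on $d$. The eigenvalue $\mu_j$ of $k$ on $V_j$ is positive, and $\mu_j\sim c_1j^{-\beta}$.*

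*Proof.* The Matérn kernel is the Gaussian mixture $\kappa(t)=\mathbb E e^{-S(1-t)}$, where $S$ has density proportional to $s^{-\nu-1}e^{-b/s}$ and $b=\nu/l^2$. Thus $a_i=\mathbb E[e^{-S}S^i/i!]$.

Put $a=j+d/2-1$ and $r=\nu+d/2-1$. The Funk–Hecke formula gives
$$\mu_j=C\int_0^\infty e^{-b/s}s^{-r-1}e^{-s}I_a(s)\,ds>0,$$
where $I_a$ is the modified Bessel function. For $a>r$, by [23],
$$J(r):=\int_0^\infty s^{-r-1}e^{-s}I_a(s)\,ds=\frac{2^r\,\Gamma(r+\frac12)\,\Gamma(a-r)}{\sqrt\pi\,\Gamma(a+r+1)}.$$
For large $j$ we have $J(r)-bJ(r+1)\le\mu_j/C\le J(r)$. Both sides are asymptotic to the same multiple of $j^{-2r-1}=j^{-\beta}$. ∎

Let $U_gf=f\circ g$ and $W=\sum_gw(g)U_g$. These operators preserve each $V_j$, and the integral operator of $k_w$ acts there as $\mu_jW$. Hence $W$ is self-adjoint and $0\preceq W\preceq\|w\|_1I$.

The projection $S_G=\int U_g\,dg$ satisfies $WS_G=S_GW=S_G$. So $W-S_G=(I-S_G)W(I-S_G)\succeq0$, which proves that $k_w-k_G$ is positive semidefinite.

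Define
$$\tau_{j,x}(A)=\frac12\sum_{i\in\{j,j+1\}}\frac{\langle Z_{i,x},AZ_{i,x}\rangle}{N_i}.$$
Then $\tau_{j,x}(U_g)=\frac12(P_j+P_{j+1})(\langle gx,x\rangle)$, which tends to zero unless $gx=x$. The support of $w$ generates a countable group, so almost every $x$ is fixed by none of its nonidentity elements. For such $x$, we have $\tau_{j,x}(U_g)\to\mathbf 1\{g=e\}$ on this group.

Applying this to $U_gW=U_gW^*$ shows that $w$ is symmetric. It also gives $\tau_{j,x}(W^r)\to w^{*r}(e)$. The maps $h\mapsto\tau_{j,x}(h(W))$ are probability measures on the compact interval $[0,\|w\|_1]$, and their moments converge. They therefore converge weakly to a measure $\omega$ determined by those moments. That is, for almost every $x$,
$$\tau_{j,x}(h(W))\to\int h\,d\omega\quad\text{for every continuous }h.\tag{2}$$
By symmetry and Cauchy–Schwarz,
$$\int t^2\,d\omega=\sum_gw(g)^2\ge\|w\|_1^2/n.\tag{3}$$
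Finally, $w(e)=\int t\,d\omega\ge\|w\|_1^{-1}\int t^2\,d\omega\ge1/n$. ∎

### A.2 From spectra to sample complexity

Let $K$ be $k_w$ or $k_G$. In the second case, read $W=S_G$ and $\|w\|_1=1$. A feature map for $K$ is
$$\phi_x=\sum_j(\mu_jW)^{1/2}Z_{j,x}\in L^2(\pi_0).$$
For a probability measure $\pi$ on $\mathcal X$, put $\Sigma_\pi=\int\phi_x\otimes\phi_x\,d\pi$. The operator $\Sigma_0=\Sigma_{\pi_0}$ acts as $\mu_jW$ on $V_j$. For $\eta>0$, define
$$\mathcal N(\eta)=\operatorname{tr}\Sigma_0(\Sigma_0+\eta)^{-1},\qquad\mathcal I(\eta)=\max_\pi\log\det(I+\Sigma_\pi/\eta).$$
The maximum exists because $\pi\mapsto\Sigma_\pi$ is continuous from the weak topology to the trace norm. Restricting $\pi$ to empirical measures of $T$ points, with $\eta=\lambda/T$, gives $2\gamma_T(K)$.

**Lemma 2 (Distinguishing between instances).** *Let $D\ge32$. Suppose that a random function $F$ satisfies $\|F\|_K\le B$ and $\max F\ge2\epsilon$ almost surely, and $\mathbb EF(y)^2\le4\epsilon^2/D$ for every $y$. Then $T^*(K)\ge DT_0/16$.*

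*Proof.* Run a valid learner on the invariant objective $0$. Let $\hat x$ be its output and $\bar T$ its expected number of queries, which we may assume finite. Put $E_f=\{f(\hat x)<\epsilon\}$. Validity gives $P_F(E_F)\le\delta$.

By Markov's inequality, $\mathbb E_FP_0(E_F^c)\le4/D\le1/8$. So $P_0(E_F)\ge1/2$ with probability at least $3/4$ over $F$. The chain rule for relative entropy gives
$$\mathbb E_F\,\mathrm{KL}(P_0\|P_F)=\frac1{2\sigma^2}\,\mathbb E_0\sum_t\mathbb E_FF(x_t)^2\le\frac{2\epsilon^2\bar T}{D\sigma^2}.$$
Hence some realisation $f$ has both $P_0(E_f)\ge1/2$ and $\mathrm{KL}(P_0\|P_f)\le4\epsilon^2\bar T/(D\sigma^2)$. Data processing on $E_f$ bounds this divergence below by $\frac12\log\frac1\delta-\log2\ge\frac14\log\frac1\delta$. ∎

**Lemma 3 (Lower bound).** *If $\mathcal N(\eta)\ge64$ and $\eta\,\mathcal N(\eta)\ge8\epsilon^2/B^2$, then $T^*(K)\ge\mathcal N(\eta)T_0/32$.*

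*Proof.* We use the functions of [17]. Let $\pi$ attain $\mathcal I(\eta)$, and put $R=(\Sigma_\pi+\eta)^{-1}$ and $D=\operatorname{tr}\Sigma_\pi R$. Differentiating towards a point mass gives $\langle\phi_y,R\phi_y\rangle\le D$ for every $y$. Equality holds $\pi$-almost everywhere, since the $\pi$-average is $D$. With $\Sigma=\Sigma_0+\Sigma_\pi$,
$$\mathcal N(\eta)\le\operatorname{tr}\Sigma(\Sigma+\eta)^{-1}\le\operatorname{tr}\Sigma R\le2D.$$
Draw $X\sim\pi$ and set $F(y)=2\epsilon\langle R\phi_X,\phi_y\rangle/D$. Then $F(X)=2\epsilon$. Since $R^2\preceq R/\eta$, we have $\|F\|_K^2\le4\epsilon^2/(\eta D)\le B^2$. Since $R\Sigma_\pi R\preceq R$, we have $\mathbb EF(y)^2\le4\epsilon^2/D$. Apply Lemma 2. ∎

**Lemma 4 (Upper bound).** *If $M\ge\max(1,\mathcal I(\eta))$ and $\eta M\le\epsilon^2/(50B^2)$, then MVR is valid for $K$ with at most $CM\sigma^2\epsilon^{-2}\log(\|w\|_1B/(\epsilon\delta))$ queries.*

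*Proof.* We follow [13]. By (1), $\|\phi_x-\phi_y\|^2\le C\|w\|_1\vartheta^{\bar\nu}$. So there is an $\epsilon/(5B)$-net $\mathcal X_0$ for the feature distance with $\log|\mathcal X_0|\le C\log(2\|w\|_1B/\epsilon)$. Take
$$T=\lceil100M\sigma^2\epsilon^{-2}\log(2|\mathcal X_0|/\delta)\rceil\ge M,\qquad\lambda=\eta T.$$
The posterior variances $v_t$ decrease with $t$, so
$$T\log(1+\max v_T/\lambda)\le\sum_{t\le T}\log(1+v_{t-1}(x_t)/\lambda)\le2\gamma_T(K)\le M.$$
Thus $\max v_T\le2\eta M$.

The design does not depend on the observations $y_t$. The posterior mean is $\sum_tz_t(x)y_t$, where
$$v_T(x)=\Big\|\phi_x-\sum_tz_t(x)\phi_{x_t}\Big\|^2+\lambda\|z(x)\|^2 .$$
Its bias is therefore at most $B\sqrt{2\eta M}\le\epsilon/5$, and its noise is Gaussian with variance at most $2\sigma^2M/T$. With probability at least $1-\delta$, the noise is at most $\epsilon/5$ in absolute value throughout $\mathcal X_0$. The regret is then at most $\epsilon/5+4\epsilon/5$. ∎

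### A.3 Proof of Theorem 1: exact gain

Write $\eta=L^{-\beta}$ and let $L\to\infty$. Constants $C_w$ may depend on $w$. Note that $\Phi(w)>0$ by (3).

**Step 1: the uniform design.** Let $h(u)$ be $u/(1+u)$ or $\log(1+u)$, and put
$$H_L(x)=\sum_j\langle Z_{j,x},h(\mu_jW/\eta)Z_{j,x}\rangle .$$
Its integral against $\pi_0$ is $\operatorname{tr}h(\Sigma_0/\eta)$.

Group the terms in pairs $(j,j+1)$ with $j$ even. If $j/L\to s>0$, then $h(\mu_jt/\eta)\to h(c_1ts^{-\beta})$ uniformly for $t\in[0,\|w\|_1]$. By (2), for almost every $x$ this pair contributes
$$2L^{m-1}\Big(c_2s^{m-1}\int h(c_1ts^{-\beta})\,d\omega(t)+o(1)\Big).$$
View $L^{-m}H_L(x)$ as the integral of a step function of $s$ with steps of length $2/L$. For all $x$ and $L\ge1$, this step function is bounded by $C_w(1+s)^{m-1}\log(1+C_ws^{-\beta})$, which is integrable. Dominated convergence and the substitution $s\mapsto t^{1/\beta}s$ give
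$$L^{-m}H_L(x)\to c_h\Phi(w),\qquad c_h=c_2\int_0^\infty h(c_1s^{-\beta})s^{m-1}\,ds,\tag{4}$$
boundedly and almost everywhere. Integrating over $x$,
$$\mathcal N(\eta)\sim c_3\Phi(w)\eta^{-\theta},\qquad\log\det(I+\Sigma_0/\eta)\sim c_4\Phi(w)\eta^{-\theta},\tag{5}$$
with $c_3,c_4$ independent of $w$.

**Step 2: no design is asymptotically better.** Abbreviate $\mathcal N=\mathcal N(\eta)$, and define
$$\psi_x=\mathcal N^{-1/2}(\Sigma_0+\eta)^{-1/2}\phi_x,\qquad\Psi_\pi=\mathcal N\int\psi_x\otimes\psi_x\,d\pi.$$
Then $\Psi_0:=\Psi_{\pi_0}=\Sigma_0(\Sigma_0+\eta)^{-1}$ has trace $\mathcal N$ and norm at most one. Also
$$\det(I+\Sigma_\pi/\eta)=\det(I+\Sigma_0/\eta)\,\det(I+\Psi_\pi-\Psi_0).\tag{6}$$
By (4) with $h(u)=u/(1+u)$, we have $\|\psi_x\|\le C_w$ everywhere and $\|\psi_x\|\to1$ almost everywhere. By (1), points at distance at most $r/L$ satisfy
$$\|\psi_x-\psi_y\|^2\le\frac4{\mathcal N}\sum_j\min\Big(1,\frac{\|w\|_1\mu_j}\eta\Big)N_j\Big(\frac{jr}L\Big)^{\bar\nu}\le C_wr^{\bar\nu}.$$
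Fix $\zeta\in(0,1)$, and choose $r>0$ so that this is at most $\zeta^2$.

Let $Y$ be a maximal $r/L$-separated subset of $\{x:\|\psi_x\|>1+2\zeta\}$. The open caps of radius $r/(2L)$ about its points are disjoint. They lie in $\{\|\psi_x\|>1+\zeta\}$, whose measure tends to zero. Hence $|Y|=o(L^m)=o(\mathcal N)$.

Let $V=\operatorname{span}\{\psi_y:y\in Y\}$, let $v=\dim V$, and let $Q$ project onto $V^\perp$. Every $x$ either has $\|\psi_x\|\le1+2\zeta$, or has $\psi_x$ within $\zeta$ of $V$. So $\|Q\psi_x\|\le1+2\zeta$ everywhere.

By Fischer's inequality, the last determinant in (6) is at most the product of the determinants of its compressions to $V$ and $V^\perp$. Use the arithmetic–geometric mean inequality on $V$, and $\log(1+u)\le u$ on $V^\perp$. Uniformly in $\pi$,
$$\log\det(I+\Psi_\pi-\Psi_0)\le v\log(1+C_w\mathcal N/v)+(1+2\zeta)^2\mathcal N-(\mathcal N-v)\le(8\zeta+o(1))\mathcal N,$$
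where the first term is read as zero if $v=0$. Since $\zeta$ is arbitrary, (5) and (6) give
$$\mathcal I(\eta)\sim c_4\Phi(w)\eta^{-\theta}.\tag{7}$$

**Step 3: designs with $T$ points.** Take $\eta=\lambda/T$, and let constants depend on $\lambda$ in this step. Let $\pi$ be the empirical measure of $T$ independent uniform points. The operator $E=\Psi_\pi-\Psi_0$ has mean zero, and $\mathbb E\operatorname{tr}E^2\le C_w\mathcal N^2/T$. Moreover,
$$I+E\succeq I-\Psi_0\succeq(C_wT)^{-1}I.$$
On this range of eigenvalues, $\log(1+u)\ge u-C_wu^2\log T$. Therefore
$$\mathbb E\log\det(I+E)\ge-C_w\mathcal N^2\log T/T=-o(\mathcal N),$$
because $\mathcal N=O(T^\theta)$. Together with (5)–(7), this proves the first claim with $c_*=c_4/2$. The base kernel has $w=\delta_e$ and $\Phi=1$.

**Step 4: sample complexity.** For small $\eta$, both $\mathcal N(\eta)$ and $\mathcal I(\eta)$ lie between $c\Phi(w)\eta^{-\theta}$ and $C\Phi(w)\eta^{-\theta}$. Choose $\Phi(w)\eta^{1-\theta}$ to be a large constant multiple of $\epsilon^2/B^2$ for Lemma 3, and a small one for Lemma 4. In either case,
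$$\Phi(w)\eta^{-\theta}\asymp\Phi(w)^{\frac1{1-\theta}}(B/\epsilon)^{\frac{2\theta}{1-\theta}}=\Phi(w)^{\frac\beta{2\nu}}(B/\epsilon)^{\frac m\nu}.$$
The factor $\|w\|_1$ in Lemma 4 is absorbed once $B/\epsilon\ge\|w\|_1$. ∎

### A.4 Proof of Theorem 2: optimality of subgroups

**(a)** Put $A=\|w\|_1\ge1$. On $[0,A]$ we have $t^\theta\ge A^{\theta-2}t^2$. So (3) gives $\Phi(w)\ge A^\theta/n\ge1/n$.

Suppose that equality holds. Then $A=1$, so $w\ge0$. Equality in (3) makes $w$ uniform on a symmetric set $H$ of size $n$. Equality in $t^\theta\ge t^2$ puts $\omega$ on $\{0,1\}$, so $w^{*3}(e)=w^{*2}(e)=1/n$. Thus $n^2$ triples in $H^3$ have product $e$. It follows that $gh\in H^{-1}=H$ for all $g,h\in H$, and $H$ is a subgroup.

Conversely, a subgroup has $w*w=w$. Its spectral measure has mass $1/n$ at $1$ and the rest at $0$.

**(b)** Write $a=w(e)=\int t\,d\omega>0$. Hölder's inequality gives $a^{2-\theta}\le\Phi(w)\big(\int t^2d\omega\big)^{1-\theta}$. Consequently,
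$$\int t^2\,d\omega\le2a^2\quad\Longrightarrow\quad\Phi(w)\ge2^{\theta-1}a^\theta.\tag{8}$$
Under $\omega$, the variable $u=t-a$ has mean zero. Its third moment is $(w-a\delta_e)^{*3}(e)$, which vanishes by hypothesis. Since $u+a\ge0$,
$$0\le\int(u+a)(u-a)^2\,d\omega=a\Big(a^2-\int u^2\,d\omega\Big).$$
Hence $\int t^2d\omega\le2a^2$. By (3), $a\ge(2n)^{-1/2}$, and (8) gives the claim.

**(c)** Here $a=1/s$ and $\sum_gw(g)^2=s^{-2}+s(s-1)s^{-4}\le2a^2$. The lower bound follows from (8). The upper bound is Jensen's inequality, $\Phi(w)\le a^\theta$. ∎

### A.5 Proofs of Theorem 3 and Proposition 2

Let $w$ be a nonnegative average or Haar measure. Write $b_L$ for the $w$-mass of those $g$ that move every point of $\mathcal X$ by geodesic distance at most $1/(2L)$.

**Lemma 5 (Mass near the identity).** *There is $c_0=c_0(d,\nu,l)>0$ such that $\mathcal N(L^{-\beta})\ge c_0L^mb_L$ for all $L\ge1$.*

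*Proof.* We have $0\preceq W\preceq I$, and $\mu_j\ge cL^{-\beta}$ for $j\le2L$. Therefore
$$\mathcal N(L^{-\beta})\ge c\sum_{j\le2L}\operatorname{tr}W|_{V_j}.$$
Let $Z(x,y)=\sum_{j\le L}Z_{j,x}(y)$, let $D=Z(x,x)\ge cL^m$, and put $h=Z^2/D$. The dot-product kernel $h$ is pointwise nonnegative, and $\int h(x,y)\,d\pi_0(y)=1$. Its eigenvalues $h_j$ are thus at most one, and they vanish for $j>2L$. Hence
$$\sum_{j\le2L}\operatorname{tr}W|_{V_j}\ge\sum_jh_j\operatorname{tr}W|_{V_j}=\iint h(gx,x)\,d\pi_0(x)\,dw(g).$$
At distance at most $1/(2L)$, Bernstein's inequality gives $Z\ge D/2$. The right-hand side is therefore at least $b_LD/4$. ∎

**Proof of Theorem 3.** By Proposition 1, $b_L\ge w(e)\ge1/n$. Choose $L$ so that $c_0L^{-2\nu}/n=8\epsilon^2/B^2$. Then $c_0L^m/n$ is a constant multiple of $M_n$. For $M_n\ge C$, it is at least 64, and $L\ge1$. Apply Lemmas 5 and 3. ∎

**Proof of Proposition 2.** Haar measure has $b_L\ge cL^{-p}$. Lemmas 5 and 3, with $L$ a small constant multiple of $\Lambda$, give the lower bound.

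For the upper bounds, note that $G$ commutes with a transitive compact group of isometries, namely $U(N)$ or $Sp(N)$. The concave function $\pi\mapsto\log\det(I+\Sigma_\pi/\eta)$ is invariant under this group. So $\pi_0$ maximises it, both for $k_G$ and for $k_H$.

Every orbit meets the subsphere $\mathbb S^{m-p}$ on which the first coordinate is real. Invariant polynomials are determined by their restrictions to it. For $J\ge1$, the $G$-invariant harmonics of degree at most $J$ therefore span at most $CJ^{m-p}$ dimensions.

In the complex case, the same bound applies to polynomials that transform by any one character of the circle. At most $1+2J/n$ characters occur among $H$-invariant polynomials of degree at most $J$. Summing $\log(1+\mu_jL^\beta)$ over dyadic ranges of $j$, with these multiplicities, gives for $L\geq1$
$$\mathcal I(L^{-\beta})\le CL^{m-p}\ \text{ for }k_G,\qquad\mathcal I(L^{-\beta})\le C(L^{m-1}+L^m/n)\ \text{ for }k_H.$$
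Apply Lemma 4 with $L=C'\Lambda$ for $k_G$, and with $L^{2\nu}=C'B^2/(n\epsilon^2)$ for $k_H$, where $C'$ is large. In the second case, $n\le\Lambda$ ensures $L\ge n$, so we may take $M=2CL^m/n\asymp M_n$. ∎

### A.6 Proof of Theorem 4: semisimple groups

The key step shows that a sparse positive semidefinite average must put excess mass near the identity.

**Lemma 6.** *Let $G$ be as in Theorem 4. For every nonnegative $n$-term average and every $L\ge1$,*
$$b_L\ge c\,L^{-p}\big(L^{p^*}/n\big)^{\frac{2p-1}{3p-1}}.$$

*Proof.* Give $G$ the bi-invariant metric $d_G$ induced by the Frobenius norm. An element $g$ moves points of $\mathcal X$ by at most $d_G(g,e)$.

For an irreducible unitary representation $\rho$, let $d_\rho$ be its dimension and $\xi_\rho^2$ its Laplace eigenvalue. We use two standard bounds:
$$\|\rho(g)-I\|\le\xi_\rho\,d_G(g,e),\qquad d_\rho\ge c\,\xi_\rho.\tag{9}$$
The first follows from $-\sum_id\rho(X_i)^2=\xi_\rho^2I$ for any orthonormal basis $(X_i)$ of the Lie algebra. For the second, every factor in Weyl's dimension formula is at least one. Since $G$ is semisimple, the roots span the weight space, so some factor is at least $c\,\xi_\rho$.

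Put $A_\rho=\sum_gw(g)\rho(g)$. A free orbit is a copy of $G$, and polynomials are dense in the continuous functions on it. By the Peter–Weyl theorem, every $\rho$ therefore occurs in the complexification of some $V_j$. Since $0\preceq W\preceq I$, we obtain $0\preceq A_\rho\preceq I$.

*First moment.* Fix $R\ge L$. Let $\chi$ be the uniform probability density on the ball of radius $1/(4R)$ about $e$. It is central and symmetric, so its Fourier coefficients are real scalars $\hat\chi_\rho$. By (9), $\hat\chi_\rho\ge3/4$ when $\xi_\rho\le R$. The function
$$\chi*\chi=\sum_\rho d_\rho\hat\chi_\rho^2\operatorname{tr}\rho$$
is at most $CR^p$ and vanishes outside the ball of radius $1/(2R)$. Summing it against $w$ gives
$$F(R):=\sum_{\xi_\rho\le R}d_\rho\operatorname{tr}A_\rho\le CR^pb_L\qquad(R\ge L).\tag{10}$$

*Second moment.* The heat kernel $q=\sum_\rho d_\rho e^{-\xi_\rho^2/R^2}\operatorname{tr}\rho$ is nonnegative, and $q(e)\ge cR^p$. Keeping only the pairs with $h=g^{-1}$ and using (3),
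$$\frac{cR^p}n\le\sum_{g,h}w(g)w(h)q(gh)=\sum_\rho d_\rho e^{-\xi_\rho^2/R^2}\operatorname{tr}A_\rho^2.$$
The representations with $\xi_\rho\le L$ contribute at most $F(L)$.

For the others, positivity gives $\operatorname{tr}A_\rho^2\le(\operatorname{tr}A_\rho)^2$. On a block $r/2<\xi_\rho\le r$ with $r=2^iL$ and $i\ge1$, (9) and (10) yield
$$\sum d_\rho\operatorname{tr}A_\rho^2\le\sum\frac{(d_\rho\operatorname{tr}A_\rho)^2}{d_\rho}\le\frac{CF(r)^2}r\le Cb_L^2r^{2p-1}.$$
Sum over the blocks with weights $e^{-r^2/(4R^2)}$. For some $C_1\ge1$ and all $R\ge L$,
$$R^p/n\le C_1\big(L^pb_L+b_L^2R^{2p-1}\big).$$
Choose $R=L(2C_1nb_L)^{1/p}$, which is at least $L$ because $b_L\ge1/n$. The first term on the right is then half of the left-hand side, so $1\le2C_1nb_L^2R^{p-1}$. Raising this to the power $p$ gives
$$1\le Cn^{2p-1}b_L^{3p-1}L^{p(p-1)},$$
which rearranges to the claim. ∎

To prove the theorem, put $J=(\Lambda^{p^*}/n)^{(2p-1)/(3p-1)}$ and $\eta=\Lambda^{-\beta}$. The hypothesis on $n$ ensures $\Lambda\ge1$, and makes $J$ exceed any prescribed constant. Lemmas 5 and 6 give
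$$\mathcal N(\eta)\ge cJ\Lambda^{m-p},\qquad\eta\,\mathcal N(\eta)\ge cJ\Lambda^{-2\nu-p}=cJ\epsilon^2/B^2.$$
The free orbit forces $p\le m$, so both conditions of Lemma 3 hold. ∎

### A.7 Proof of Theorem 5: permutations in high dimension

**(a)** We use the following theorem from [22]. Fix $s\ge2$ and $r\ge1$, and draw $g_1,\dots,g_s$ independently and uniformly from $S_d$. Let $\sum_i(g_i+g_i^{-1})$ act on mean-zero functions of $r$-tuples of distinct indices. For every $\zeta>0$, its norm is at most $2\sqrt{2s-1}+\zeta$ with probability tending to one as $d\to\infty$.

Take $s=\lceil100B^2/\epsilon^2\rceil$, and let $w$ be the double sum over the $2s$ elements $g_i^{\pm1}$. It has at most $4s^2$ terms. Let $A_i$ be the average of $g^{\otimes i}$ over these elements, and let $\Pi_i$ project onto the invariant tensors. Since $A_i\Pi_i=\Pi_iA_i=\Pi_i$, Lemma 1 gives
$$k_w(x,x)-k_G(x,x)=\sum_ia_i\,\|(A_i-\Pi_i)x^{\otimes i}\|^2,\qquad\|A_i-\Pi_i\|\le1.$$

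Choose $i_0$, independently of $d$, with $\sum_{i>i_0}a_i\le1/s$. The action on $\{1,\dots,d\}^i$ splits by equality pattern into actions on tuples of at most $i$ distinct indices. So, with probability tending to one, $\|A_i-\Pi_i\|^2\le2/s$ for all $i\le i_0$. Fix such a realisation. Since $k_w-k_G$ is positive semidefinite, $|k_w-k_G|\le3/s$ everywhere.

Write $\bar x=d^{-1/2}\sum_ix_i$. For uniform $g\in S_d$, the variable $\langle gx,y\rangle$ has mean $\bar x\bar y$ and variance at most $1/(d-1)$. By uniform continuity of $\kappa$, we have $|k_G(x,y)-\kappa(\bar x\bar y)|\le1/s$ for all $x,y$ once $d$ is large. The features of $k_w$ then satisfy
$$\|\phi_x-\phi_y\|^2\le\frac{16}s+\big|\kappa(\bar x^2)+\kappa(\bar y^2)-2\kappa(\bar x\bar y)\big|\le\frac{25}s\le\frac{\epsilon^2}{4B^2}$$
whenever $|\bar x-\bar y|\le r_0$, where $r_0>0$ does not depend on $d$.

Take $N=\lceil2/r_0\rceil+1$ points whose values $\bar x$ are equally spaced in $[-1,1]$. For every $f$ with $\|f\|_{k_w}\le B$, one of them is $\epsilon/2$-optimal. Query each point $\lceil32\sigma^2\epsilon^{-2}\log(2N/\delta)\rceil$ times, and return the one with the largest sample mean. With probability at least $1-\delta$, all sample means are accurate to $\epsilon/4$. This learner is valid, and its cost does not depend on $d$.

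**(b)** The $d\times d$ matrix $A=\sum_gw(g)g$ represents $W$ on linear functions, so it is symmetric and positive semidefinite. Each row sums to one and has at most $n$ nonzero entries. It therefore has Euclidean norm at least $n^{-1/2}$.

The support of a row meets the supports of at most $n^2$ rows, including itself. A greedy choice gives $D\ge d/n^2$ rows with disjoint supports. On the span of the corresponding coordinate vectors, $\|Av\|\ge n^{-1/2}\|v\|$. By the min–max principle, $A$ has orthonormal eigenvectors $v_1,\dots,v_D$ with eigenvalues at least $n^{-1/2}$.

Each kernel $\sum_gw(g)\langle gx,y\rangle^i$ is positive semidefinite, because its integral operator is a product of two commuting positive operators. Keeping only $i=1$ in Lemma 1 gives, in the order on kernels,
$$k_w(x,y)\succeq a_1\langle Ax,y\rangle\succeq a_1n^{-1/2}\langle v_j,x\rangle\langle v_j,y\rangle\qquad(j\le D).$$
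Thus $f_j=2\epsilon\langle v_j,\cdot\rangle$ satisfies $\|f_j\|_{k_w}^2\le4\epsilon^2\sqrt n/a_1$. This is at most $B^2$ when $n\le(a_1/4)^2(B/\epsilon)^4$.

Each $f_j$ has maximum $2\epsilon$, and $D^{-1}\sum_jf_j(y)^2\le4\epsilon^2/D$ by Bessel's inequality. Lemma 2, with $F$ uniform on $f_1,\dots,f_D$, gives the bound.

**(c)** For a subgroup $H$, the matrix $A$ is the projection onto the $H$-fixed vectors. Its rank is the number of orbits of $H$ on the coordinates, which is at least $d/|H|$. The argument of (b) applies with $D\ge d/|H|$ eigenvalues equal to one, provided that $4\epsilon^2\le a_1B^2$. ∎
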